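# Riding the Ridge Twice: A Short Proof of the Ridge Rider Descent Theorem in Its Sharp Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge Rider (RR) searches a loss surface by stepping along eigenvectors of the Hessian. Its main guarantee, Theorem 1 of Parker-Holder et al. [1], says that two steps along an eigenvector correlated with the gradient lower the loss by a definite amount. As printed, that statement is false: its proof discards a cubic remainder, which requires a bound on the step size that is never assumed. We identify the missing bound and show that it cannot be relaxed. We then prove the corrected theorem using one expansion in an eigenbasis and one integral. The proof covers every eigenvector index, needs a weaker eigengap condition than the original, and gives a larger decrease.

## 1 Introduction

Different minima of a training loss can behave very differently, and gradient descent gives little control over which one is reached. Ridge Rider [1] looks for many minima at once. It branches at a saddle and lets each branch follow its own eigenvector of the Hessian, called a *ridge*.

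Why should such a path go downhill? The answer in [1] is a two-step descent theorem. Its proof first shows that eigenvalues are Lipschitz. It then derives a Hölder estimate for eigenvectors by a variational argument, written out for the top eigenvector. Finally it chains three Taylor expansions with unspecified constants.

Our contribution is a shorter argument. Along the path that RR travels, the Hessian acts on the velocity almost like a scalar. Integrating along that path handles both steps at once, and the two facts needed at the corner between them come from a single inequality.

The printed statement needs a correction, because its hypotheses allow the loss to rise. We prove an inequality that holds in the setting of the original proof with no added assumption. This inequality gives the original conclusion for exactly those values of the step size, smoothness, curvature, eigengap and correlation in that setting for which the conclusion is valid.

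Section 2 fixes notation and recalls the claim. Section 3 states the theorem, and Section 4 shows that the correction is forced. Earlier work is discussed in Appendix A, and the proof is in Appendix B.

## 2 Background

Let $L:\mathbb R^d\to\mathbb R$ be twice continuously differentiable. Its Hessian $\mathcal H(\theta)$ has eigenvalues $\lambda_1(\theta)\ge\dots\ge\lambda_d(\theta)$ and orthonormal eigenvectors $e_1(\theta),\dots,e_d(\theta)$. Matrix norms are operator norms. Fix a point $\theta$ and an index $i$, and write
$$g=\nabla L(\theta),\qquad e=e_i(\theta),\qquad \lambda=\lambda_i(\theta),\qquad \Delta=\min_{j\ne i}|\lambda_j(\theta)-\lambda| .$$
Thus $\Delta$ is the quantity $\min(\Delta_i,\Delta_{i-1})$ of [1].

**Smoothness.** The Hessian is *$\beta$-Lipschitz*, with $\beta>0$, if $\|\mathcal H(x)-\mathcal H(y)\|\le\beta\|x-y\|$ for all $x,y$. This is how "$\beta$-smooth" is defined and used in the appendix of [1]. The main text there describes it instead as $\|\mathcal H\|\le\beta$. Example 3 shows that this second reading is insufficient.

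**Two steps of RR.** For a step size $\alpha>0$, set
$$\theta'=\theta-\alpha e,\qquad e'=e_i(\theta'),\qquad \lambda'=\lambda_i(\theta'),\qquad \theta''=\theta'-\alpha e' .$$
As in [1], the ridge keeps its orientation, so $\langle e,e'\rangle\ge0$. The algorithm selects $e'$ by greatest overlap with $e$. Under our hypotheses this gives the same vector (Remark 1).

**The printed claim.** Theorem 1 of [1] asserts that if $\gamma\in(0,1)$, $\langle g,e\rangle\ge\gamma\|g\|$ and $\alpha\le\gamma^2\Delta/(16\beta)$, then
$$L(\theta'')\le L(\theta)-\gamma\alpha\|g\|. \tag{D}$$
Its proof also takes $\lambda<0$. In the last line it assumes that the negative terms of order $\alpha^2$ outweigh those of order $\alpha^3$.

**Weyl's inequality.** The $i$-th eigenvalues of symmetric matrices $A,B$ differ by at most $\|A-B\|$. To see this, count dimensions to find a unit vector $u$ lying both in the span of the top $i$ eigenvectors of $A$ and in the span of the bottom $d-i+1$ eigenvectors of $B$. Then $\lambda_i(A)-\lambda_i(B)\le u^\top(A-B)u\le\|A-B\|$. Now exchange $A$ and $B$.

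## 3 Method

The first step already gains $\gamma\alpha\|g\|$ to first order. It remains to check that the second step does not turn uphill, and that negative curvature pays for the drift of the Hessian. The eigengap controls the turn, while the payment depends on the size of $\lambda$.

**Theorem 1.** *Let $L$ have a $\beta$-Lipschitz Hessian and let $\gamma\in(0,1)$. If $\langle g,e\rangle\ge\gamma\|g\|$ and $0<\alpha\le\gamma\Delta/(3\beta)$, then*
$$L(\theta'')\le L(\theta)-\tfrac43\gamma\alpha\|g\|+\tfrac12\Big(\lambda+\tfrac23\alpha\beta\Big)\|\theta''-\theta\|^2. \tag{1}$$
*In particular, (D) holds whenever*
$$\lambda\le-\tfrac23\alpha\beta. \tag{C}$$

So a ridge of negative curvature yields the promised decrease once the step is also at most $3|\lambda|/(2\beta)$. The proof is in Appendix B.1. The theorem compares with the printed claim as follows.

- **Step size.** Since $\gamma^2/16<\gamma/3$, inequality (1) covers every step size allowed in [1].
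- **The missing condition.** The proof in [1] drops the quantity $\frac{\alpha^2}{2}(3\lambda+\lambda')+(c'+c''+c''')\alpha^3\beta$. With the standard Taylor constants $\frac16,\frac16,\frac12$ and the worst case $\lambda'=\lambda+\alpha\beta$, this equals $2\alpha^2(\lambda+\frac23\alpha\beta)$. Condition (C) therefore makes the tacit assumption of that proof explicit.
- **Curvature of either sign.** Because $\|\theta''-\theta\|\le2\alpha$, inequality (1) also gives (D) whenever $\lambda+\frac23\alpha\beta\le\gamma\|g\|/(6\alpha)$. If $g\ne0$, this holds for all sufficiently small $\alpha$.

## 4 Examples

All three examples have the form $L(x,y)=f(x)+\mu y^2/2$, where $f$ is smooth, $f'(0)=-\eta<0$, and $f''(0),f''(\alpha)<\mu$. Start at $\theta=(0,0)$ with $i=2$ and $e=(-1,0)$. Then
$$\lambda=f''(0),\qquad \Delta=\mu-\lambda,\qquad \langle g,e\rangle=\|g\|=\eta,$$
so the correlation hypothesis holds for every $\gamma$. Moreover $e'=e$ and $\theta''=(2\alpha,0)$, which gives
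$$L(\theta'')-L(\theta)=-2\alpha\eta+J,\qquad J=\int_0^{2\alpha}(2\alpha-t)f''(t)\,dt .$$
If $J>0$, any $\eta<J/(2\alpha)$ makes the loss rise, and (D) fails.

**Example 1: Condition (C) is sharp.** Take any $\alpha,\beta,\gamma,\Delta$ allowed by Theorem 1, or by the printed claim, and any $\lambda>-\frac23\alpha\beta$. Let $f''(t)=\lambda+\beta t$ and $\mu=\lambda+\Delta$. The Hessian is $\beta$-Lipschitz, $f''(\alpha)<\mu$ because $\alpha\beta<\Delta$, and
$$J=2\alpha^2\big(\lambda+\tfrac23\alpha\beta\big)>0 .$$
Together with Theorem 1, this shows that admissible values $(\alpha,\beta,\gamma,\Delta,\lambda)$ guarantee (D) **if and only if** (C) holds.

For a concrete counterexample to the printed claim, take $\beta=\Delta=1$, $\gamma=\frac12$, $\alpha=\frac1{64}$, $\lambda=-\alpha/3$ and $\eta=\alpha^2/6$. The loss rises by $\alpha^3/3$.

**Example 2: The printed claim fails even under both smoothness assumptions.** Let $\beta=\mu=1$ and $\alpha\le\gamma^2/16$. Choose a nonzero smooth function $\psi$ supported in $(\alpha,2\alpha)$, with $0\le\psi\le\frac12$ and $|\psi'|\le1$. Put $f''=\psi-\kappa$, where $\kappa\in(0,1)$ is small enough that $J>0$. The Hessian is $1$-Lipschitz and has norm at most $1$, and $\Delta>1$. The followed eigenvalue is negative at all three iterates and the first step lowers the loss, yet (D) fails.

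**Example 3: A bounded Hessian does not suffice, even with (C).** Keep $\beta=\mu=1$ and $\alpha\le\gamma^2/16$. Choose $f$ with $|f''|\le\frac12$, $f''(0)=-\frac12$, and $f''=\frac12$ on $[\alpha/2,\infty)$. Then $\|\mathcal H\|\le1$, $\Delta=\frac32$ and (C) holds. However, $J\ge\frac12\big(\frac98-\frac78\big)\alpha^2>0$.

## 5 Discussion

A safe step for RR is governed by two lengths. The length $\gamma\Delta/\beta$ limits how far the ridge turns, and $|\lambda|/\beta$ limits how long its negative curvature can be relied on. The printed theorem accounts only for the turn. With both lengths in place, the descent guarantee has a short proof, and the constant in (C) is optimal. We do not claim that the other constants are optimal, and we do not treat the separate convergence claim for approximate RR (Theorem 2 of [1]).

# Appendix

## A Related Work

The closest work is [1], which supplies the algorithm, the two-step statement, and the idea of controlling the turn through the eigengap. Lorraine et al. [2] extend the algorithm to games. We know of no other proof or earlier correction of the descent theorem.

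Our tools are classical. Inequality (2) below is the residual argument behind the $\sin\Theta$ theorem of Davis and Kahan [3]. Pairing it with Weyl's inequality, so that only the unperturbed gap appears, is also standard [4]. The usual argument discards the component along $e$. We keep it, and it yields the sharp constant in (C).

The function $F$ below adapts the auxiliary function in the textbook proof of Taylor's theorem. On a straight segment, Taylor's integral remainder gives the cubic bound used by Nesterov and Polyak [5]. We integrate along the broken path instead, which lets the scalar $\lambda$ replace the Hessian. Step lengths proportional to $|\lambda|/\beta$ are familiar from the analysis of single negative-curvature steps [6, 7].

No result from these papers is assumed below.

## B Theoretical Results

### B.1 Proof of Theorem 1

Put
$$\varepsilon=\alpha\beta,\qquad \delta=\lambda'-\lambda,\qquad c=\langle e,e'\rangle\ge0,\qquad s=\|e'-ce\|=\sqrt{1-c^2}.$$
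We have $\|\mathcal H(\theta)-\mathcal H(\theta')\|\le\varepsilon$, so $|\delta|\le\varepsilon$ by Weyl's inequality. Hence every $\lambda_j(\theta)$ with $j\ne i$ lies at distance at least $\Delta-\varepsilon\ge2\varepsilon/\gamma$ from $\lambda'$.

**The turn.** Since $\mathcal H(\theta')e'=\lambda'e'$, expanding $e'$ in the eigenbasis of $\mathcal H(\theta)$ gives
$$\varepsilon^2\ \ge\ \|(\mathcal H(\theta)-\lambda'I)e'\|^2\ \ge\ \delta^2c^2+\frac{4\varepsilon^2}{\gamma^2}s^2. \tag{2}$$
Thus $s\le\gamma/2$, and so $c\ge\sqrt3/2>5/6$. Also $\delta^2=\delta^2c^2+\delta^2s^2\le\varepsilon^2(1-3s^2)\le\varepsilon^2(1-s^2)^2$. Therefore
$$\langle g,e'\rangle\ge(c\gamma-s)\|g\|\ge\tfrac13\gamma\|g\|,\qquad |\delta|\le\varepsilon-\varepsilon s^2. \tag{3}$$

**The ride.** Let $x=x(t)$, $0\le t\le2\alpha$, travel at unit speed along the segments from $\theta$ to $\theta'$ to $\theta''$. Define
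$$F(t)=L(x)+\langle\nabla L(x),\theta''-x\rangle+\tfrac\lambda2\|\theta''-x\|^2 .$$
This function is continuous, and on each segment
$$F'(t)=\big\langle(\mathcal H(x)-\lambda I)\dot x,\ \theta''-x\big\rangle .$$
The second vector has norm at most $2\alpha-t$. For $t<\alpha$ we have $\dot x=-e$, so the first vector has norm at most $\beta t$. For $t>\alpha$ we have $\dot x=-e'$, so its norm is at most $\beta(t-\alpha)+|\delta|\le\beta t-\varepsilon s^2$. Hence
$$F(2\alpha)-F(0)\le\int_0^{2\alpha}\beta t(2\alpha-t)\,dt-\tfrac12\varepsilon s^2\alpha^2=\varepsilon\alpha^2\Big(\tfrac43-\tfrac{s^2}{2}\Big)\le\tfrac\varepsilon3\|\theta''-\theta\|^2 .$$
The last step uses $s^2=(1+c)(1-c)\ge\frac43(1-c)$ and $\|\theta''-\theta\|^2=2\alpha^2(1+c)$.

Finally $F(2\alpha)=L(\theta'')$, while (3) and the hypothesis on $\langle g,e\rangle$ give
$$F(0)=L(\theta)-\alpha\langle g,e+e'\rangle+\tfrac\lambda2\|\theta''-\theta\|^2\le L(\theta)-\tfrac43\gamma\alpha\|g\|+\tfrac\lambda2\|\theta''-\theta\|^2 .$$
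Adding the last two displays proves (1). Under (C), the last term of (1) is nonpositive, so (D) follows. $\qquad\blacksquare$

**Remark 1 (the ridge chosen by the algorithm).** Inequality (2) applies to every unit eigenvector of $\mathcal H(\theta')$ with eigenvalue $\lambda'$. None of them is orthogonal to $e$, so $\lambda'$ is simple. A unit eigenvector for any other eigenvalue is orthogonal to $e'$, so its overlap with $e$ is at most $s<c$. The greatest-overlap rule of [1] therefore returns $e'$.

### B.2 The eigenvalue count under symmetry

The appendix of [1] also bounds the number of distinct eigenvalues at a symmetric point. That result is correct as printed and is independent of Theorem 1. We record a short proof, which is an elementary case of the standard decomposition by symmetry type, applied to Hessians in [8].

**Theorem 2.** *Suppose that $L$ and the point $\theta$ are invariant under all permutations of $N\ge2$ disjoint blocks of $m$ coordinates. Then $\mathcal H(\theta)$ has at most $d-m(N-2)$ distinct eigenvalues.*

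*Proof.* By the chain rule, $H=\mathcal H(\theta)$ commutes with every block permutation. For $2\le k\le N$, let $W_k$ be the $m$-dimensional space of vectors equal to some $u$ on block $1$, to $-u$ on block $k$, and to zero elsewhere. This is the $(-1)$-eigenspace of the swap of blocks $1$ and $k$, so $H$ preserves it. Block permutations carry the $W_k$ to one another, so $H$ has the same spectrum on each.

The sum $W$ of these spaces is direct, as one sees by reading blocks $2,\dots,N$. It therefore has dimension $m(N-1)$ and carries at most $m$ distinct eigenvalues. The invariant complement $W^\perp$ contributes at most $d-m(N-1)$ more. $\qquad\blacksquare$
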